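# Near-Ideal Importance Weights for Rejection Sampling Loops at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized rejection sampling estimates the ideal importance weight of a probabilistic program by rerunning its rejection loops. Its variance is known to be finite when the ideal weight has finite variance, there is one loop, and the acceptance probabilities are bounded below. We give an unbiased, nonnegative weight whose second moment is at most $1+\delta$ times the ideal one, for arbitrarily many loops, arbitrary nesting and arbitrarily small acceptance probabilities. Each loop is rerun $O(D/\delta+\delta^{-1/2})$ times in expectation, where $D$ measures how much the proposal changes the outputs of the loops. The quantity $D$ is at most the number $n$ of loops. Without nesting, its mean is also at most the Kullback–Leibler divergence of the proposal from the prior. We prove a matching lower bound, including the leading constant $4$, and show that methods based on counting rejections need order $n/\delta$ reruns per loop.

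## 1 INTRODUCTION

Stochastic simulators often draw a value repeatedly until it passes a test. Such loops complicate inference compilation (Le et al., 2017), in which a trained proposal replaces the prior at each sample statement and importance weights correct for the replacement. The ideal, or *collapsed*, weight $w_{\rm C}$ ignores the rejected iterations. In exchange it contains one unknown factor per loop, the ratio of the acceptance probabilities under the proposal and the prior.

Naderiparizi et al. (2022) introduced amortized rejection sampling (ARS), which estimates this ratio from extra iterations. Their main guarantee (Theorem 4 there) concerns a single loop whose two acceptance probabilities are at least $\epsilon>0$ in every state. It says that the ARS weight has finite variance if $w_{\rm C}$ does. They conjectured that the weights remain correct in general programs. Lew et al. (2022) derived ARS within a general auxiliary-variable framework, and Lew et al. (2023) proved the soundness of a compiler that produces unbiased density estimators.

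The acceptance ratio can be estimated more robustly. Inverse sampling (Haldane, 1945; Huber, 2013) controls relative error however small a probability is, and Lipkin et al. (2025) use it to weight rejection samplers. Mendo (2025, 2026) gives unbiased estimators of a ratio of two probabilities with any prescribed relative variance. These tools would already remove $\epsilon$. However, they only count acceptances, so every loop adds noise, even a loop whose output the proposal barely changes. Keeping the total relative variance of $n$ loops below $\delta$ then takes order $n/\delta$ reruns of each.

Bridge sampling (Bennett, 1976; Meng and Wong, 1996) uses density values instead, and is accurate when the two distributions are close. Neal (2005) gave an unbiased variant, and Micaletto (2026) proved finite-sample upper and lower bounds. The accuracy of these methods degrades as the overlap between the distributions vanishes, and a general program guarantees no overlap.

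In this paper we construct a weight that combines both sources of information and chooses its own budget. It satisfies
$$\mathbb E[W\mid\tau]=w_{\rm C}(\tau),\qquad \mathbb E[W^2\mid\tau]\le(1+\delta)\,w_{\rm C}(\tau)^2$$
on almost every trace $\tau$, and we show that its cost is optimal. Table 1 previews the results.

| Method | Programs | Guarantee | Expected reruns per loop |
|---|---|---|---|
| ARS | one loop, acceptance $\ge\epsilon$ | finite variance | constant |
| Any counting method | general | factor $1+\delta$ | $\Omega(n/\delta)$ (Theorem 8) |
| This paper | general | factor $1+\delta$ | $\Theta(D/\delta+\delta^{-1/2})$ (Theorems 6 and 8) |

*Table 1: Always $D\le n$. Without nesting, $\mathbb E D\le \mathrm{KL}(\text{proposal}\,\|\,\text{prior})$ (Theorem 7).*

## 2 PROBLEM FORMULATION

We fix the observed data and omit it from the notation.

**Definition 1 (Programs and traces).** A program consists of measurable deterministic steps, sample statements, observe statements and rejection loops, with arbitrary branching, recursion and nesting. Each sample statement has a prior and a proposal density with respect to a common base measure. Both can be sampled and evaluated. We assume the following.

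1. After a rejected iteration, the program and the proposal return to the state in which the loop was entered.
2. No observe statement is executed inside a loop.
3. Under both the prior and the proposal, the program terminates almost surely, and so does each loop from each of its entry states.

The *trace* $\tau=(x_t)_t$ lists the sampled values that remain after rejected iterations are deleted at every depth. Its laws under the prior and the proposal are $P$ and $Q$, and we assume $P\ll Q$. With $\ell(\tau)$ the likelihood, the collapsed weight is $w_{\rm C}=\ell\,dP/dQ$.

A trace passes through finitely many *loop instances* $i=1,\dots,n(\tau)$, including those inside accepted iterations of other loops. Each has an entry state determined by $\tau$. Let $a_i$ and $b_i$ be the probabilities that one iteration from this state is accepted under the prior and the proposal. They are positive by assumption 3. If $p_t$ and $q_t$ are the densities at the statement that produced $x_t$, we can compute
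$$w_0(\tau)=\ell(\tau)\prod_t\frac{p_t(x_t)}{q_t(x_t)}.$$

**Lemma 1.** *For $Q$-almost every $\tau$, $\;w_{\rm C}=w_0\prod_{i=1}^{n}b_i/a_i$.*

The proof is an induction, given in Appendix A.1.

A *run* of an instance executes fresh iterations from its entry state until one is accepted. We measure cost in runs, that is, in accepted iterations.

ARS estimates $b_i$ by the fraction accepted among $N$ proposal iterations, and $1/a_i$ by the average length of $M$ prior runs. It multiplies $w_0$ by all these estimates, which are independent given $\tau$. Lemma 1 gives $\mathbb E[w_{\rm ARS}\mid\tau]=w_{\rm C}$, confirming the conjecture of Naderiparizi et al. for the programs of Definition 1. Their variance guarantee does not extend in the same way.

**Theorem 2.** *In each of the following classes there is a program with finite expected running time and $\mathbb E w_{\rm C}^2<\infty$ such that $\mathbb E w_{\rm ARS}^2=\infty$ for all $N$ and $M$:*

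*(a) programs with a single loop;*

*(b) programs without nesting in which all acceptance probabilities equal $1/2$.*

The examples are in Appendix A.2. A general method must therefore adapt both to the acceptance probabilities and to the trace as a whole.

## 3 APPROACH

We first build an estimator of $b_i/a_i$ whose variance is small when the proposal has little effect on the output of the loop. We then choose a common budget for all the loops on the trace.

**Definition 2 (Discrepancy).** The *record* $z$ of an iteration of instance $i$ lists all values sampled during it, including those rejected by inner loops. Its densities $p_i(z)$ and $q_i(z)$ are products of the densities at its sample statements, so they can be computed. Let $A_i$ be the set of accepted records, and let $\bar p_i=p_i1_{A_i}/a_i$ and $\bar q_i=q_i1_{A_i}/b_i$. Define
$$\Delta_i=\frac12\int\frac{(\bar p_i-\bar q_i)^2}{\bar p_i+\bar q_i}\in[0,1],\qquad D(\tau)=\sum_{i=1}^n\Delta_i .$$

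The number $\Delta_i$ is the Le Cam divergence between the laws of the *accepted* records. It can be zero even when $a_i$ and $b_i$ are very different. Our algorithm is not given $\Delta_i$ or $D$.

Fix a tuning parameter $\beta\in\{1/3,1/4,\dots\}$ and put $h=\beta^{-2}$. For now we consider one instance and drop its index.

**Definition 3 (Calibration and probes).** To *calibrate*, make $h$ prior runs and $h$ proposal runs, and attach an independent $\mathrm{Exp}(1)$ variable to each iteration. Let $G_p$ and $G_q$ be the sums over the prior and the proposal iterations, and set $\lambda=G_p/(G_p+G_q)$.

A *mixed run* executes each iteration under the prior with probability $\lambda$ and under the proposal otherwise. The *score* of an accepted record is
$$u(z)=\frac{\lambda p(z)}{\lambda p(z)+(1-\lambda)q(z)}\in[0,1].$$
A *probe* calibrates afresh, makes two mixed runs with scores $u$ and $u'$, and returns $X=(u-u')^2$.

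The exponential variables are a device of Huber (2013). Mendo (2026) uses mixed runs with $\lambda=1/2$ and notes which source produced the acceptance. The score is the conditional probability that this source was the prior, as in bridge sampling.

**Lemma 3.** *Let $\theta=\lambda a/(\lambda a+(1-\lambda)b)$. Given $\lambda$, the score $u$ of a mixed run has mean $\theta$, and the score $u_0$ of a prior run has the size-biased law $\mathbb E f(u_0)=\mathbb E[uf(u)]/\theta$. With $\sigma^2=\mathrm{Var}(u\mid\lambda)$,*
$$\mathbb E\frac1\theta\le2(1+\beta),\qquad \mathbb E\frac{\sigma^2}{\theta(1-\theta)^2}\le2(1+2\beta)\Delta,\tag{1}$$
$$(1-\beta)\frac\Delta2\le\mathbb EX\le(1+\beta)\frac\Delta2.\tag{2}$$

*Proof.* The accepted record of a mixed run has density $\nu=\theta\bar p+(1-\theta)\bar q$, and $u=\theta\bar p/\nu$. This gives the mean and the size-biased law. Also $u-\theta=\theta(1-\theta)(\bar p-\bar q)/\nu$. Comparing $\nu$ with $\bar p+\bar q$ yields
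$$\frac{2\theta^2(1-\theta)^2}{\max(\theta,1-\theta)}\Delta\le\sigma^2\le\frac{2\theta^2(1-\theta)^2}{\min(\theta,1-\theta)}\Delta.\tag{3}$$

The exponential variables of one prior run sum to an exponential variable of rate $a$, and similarly for the proposal. So $aG_p$ and $bG_q$ are independent $\mathrm{Gamma}(h,1)$ variables, and $\theta\sim\mathrm{Beta}(h,h)$ whatever $a$ and $b$ are. For $h\ge9$, the beta moments give
$$\mathbb E\frac1\theta=2+\frac1{h-1},\qquad \mathbb E\Big(\frac\theta{1-\theta}-1\Big)^2=\frac{2h+2}{(h-1)(h-2)}\le4\beta^2 .$$
By (3), $\sigma^2/(\theta(1-\theta)^2)\le2\Delta\max\{1,\theta/(1-\theta)\}$. Cauchy–Schwarz now gives (1).

For (2), put $g=|2\theta-1|$. The two sides of (3) equal $\frac\Delta4(1\mp g)(1-g^2)$, so
$$\tfrac\Delta4(1-g-g^2)\le\sigma^2\le\tfrac\Delta4(1+g).$$
Since $\mathbb Eg^2=1/(2h+1)\le\beta^2/2$, we have $\mathbb E(g+g^2)\le\beta/\sqrt2+\beta^2/2\le\beta$. Finally, $\mathbb EX=2\mathbb E\sigma^2$. ∎

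Our target is
$$\frac ba=\frac\lambda{1-\lambda}\Big(\frac1\theta-1\Big),\tag{4}$$
so we need the reciprocal of a mean. Randomized series are one way to estimate it (Moka et al., 2019). We instead lay the scores end to end and count how many fit into a fixed window. A prior run supplies the size-biased first interval that makes this renewal process stationary (Feller, 1971, Chapter XI). Removing the bias of a ratio by one size-biased draw goes back to Midzuno (1951).

**Definition 4 (Window estimator).** Given a real budget $m\ge1$, put $L=m+2\sqrt m$ and calibrate. Let $u_0$ be the score of a fresh prior run, and let $U$ be an independent uniform variable on $[0,1]$. Make mixed runs with scores $u_1,u_2,\dots$, and write $S_j=Uu_0+u_1+\dots+u_j$. Stop at the first $J$ with $S_J\ge L$. Set
$$V=\frac{L-S_{J-1}}{u_J},\qquad F=U+(J-1)+V,\qquad R=\frac\lambda{1-\lambda}\Big(\frac FL-1\Big).$$

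**Lemma 4.** *The estimator $R$ is nonnegative, $\mathbb ER=b/a$, and*
$$\mathbb ER^2\le\Big(\frac ba\Big)^2\Big(1+\frac{2(1+2\beta)\Delta}{m}\Big).$$
*Its expected number of runs is at most $2h+1+2(1+\beta)(m+2\sqrt m)$.*

*Proof.* Since $S_0\le1<L$, we have $J\ge1$. By construction,
$$L=Uu_0+\sum_{j=1}^{J-1}u_j+Vu_J.\tag{5}$$
Scores are at most one, so $F\ge L$ and $R\ge0$.

Condition on $\lambda$, and let $\phi(x)=\mathbb Ee^{-xu_1}$ for $x>0$. Size biasing gives $\mathbb Ee^{-xS_0}=(1-\phi(x))/(x\theta)$, and hence $\sum_{j\ge0}\mathbb Ee^{-xS_j}=1/(x\theta)$. By uniqueness of Laplace transforms,
$$\sum_{j\ge0}\mathbb P(S_j\in ds)=ds/\theta\quad\text{on }[0,\infty).$$
In particular $\mathbb EJ=\sum_{j\ge0}\mathbb P(S_j<L)=L/\theta$. For bounded measurable $f$, summing over the value of $J$ gives
$$\mathbb Ef(u_J,V)=\frac1\theta\,\mathbb E\int_{L-u_1}^{L}f\Big(u_1,\frac{L-s}{u_1}\Big)ds=\frac1\theta\,\mathbb E\Big[u_1\int_0^1f(u_1,v)\,dv\Big].$$
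Thus $(u_J,V)$ has the same law as $(u_0,U)$. It follows that $\mathbb EF=L/\theta$, and (4) gives $\mathbb E[R\mid\lambda]=b/a$.

For the variance, put $\xi_j=1-u_j/\theta$. By (5),
$$F-\frac L\theta=\Big(U\xi_0+\sum_{j=1}^J\xi_j\Big)-(1-V)\xi_J.\tag{6}$$
The variables $\xi_1,\xi_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2/\theta^2$. By Wald's identities, $\sum_{j=1}^J\xi_j$ has mean zero given $(U,u_0)$, and its second moment is $L\sigma^2/\theta^3$. Moreover,
$$\mathbb E\xi_J^2=\mathbb E\xi_0^2=\mathbb E[u_1\xi_1^2]/\theta\le\sigma^2/\theta^3.$$
Minkowski's inequality in (6) therefore gives
$$\mathrm{Var}(F\mid\lambda)\le\frac{\sigma^2}{\theta^3}\big(\sqrt{L+1}+1\big)^2=\frac{\sigma^2}{\theta^3}\,\frac{L^2}m,$$
because $\sqrt{L+1}=\sqrt m+1$. By (4),
$$\mathrm{Var}(R\mid\lambda)\le\Big(\frac ba\Big)^2\frac{\sigma^2}{m\,\theta(1-\theta)^2}.$$
Average over $\lambda$ using (1). The number of runs is $2h+1+J$, so (1) also gives the cost. ∎

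The relative variances of the $n$ estimators sum to about $2D/m$, which suggests taking $m\approx2D/\delta$. We estimate $D$ with probes. This order of calibration, variance estimation and final sampling follows Dagum et al. (2000).

> **Algorithm 1: Weighting a trace $\tau\sim Q$**
>
> Parameters: $\delta\in(0,1]$ and $\beta$. Put $\eta=\log(1+\delta)$, $k=\lceil\eta^{-1/2}\rceil$ and $\kappa=(1+2\beta)/(1-\beta)^2$.
>
> 1. Make $k$ independent probes of each loop instance. Let $Y$ be the sum of all $nk$ results.
> 2. Set $m=1+4\kappa\,(Y+2/\beta)/(k\eta)$.
> 3. For each instance, compute a window estimator $R_i$ with budget $m$, using fresh randomness.
> 4. Return $W=w_0(\tau)\prod_{i=1}^nR_i$.

An underestimate of $D$ can inflate the second moment of the product exponentially. The offset $2/\beta$ makes this rare enough.

**Lemma 5.** *Let $Y$ be a finite sum of independent $[0,1]$-valued variables, and let $\mu=\mathbb EY$. For $0\le t\le1$,*
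$$\mathbb E\exp\Big(\frac{t\mu}{Y+2/\beta}\Big)\le\exp\Big(\frac t{1-\beta}\Big).$$

*Proof.* Put $c=2/\beta$ and let $x\ge0$. The event $\mu/(Y+c)>1+x$ is empty unless $\mu>c(1+x)$. It implies $Y<\mu-d$, where $d=c+\mu x/(1+x)$. Chernoff's bound gives $\mathbb P(Y<\mu-d)\le e^{-d^2/(2\mu)}$, and when $\mu>c(1+x)$,
$$\frac{d^2}{2\mu}\ge\frac{cx}{1+x}+\frac{\mu x^2}{2(1+x)^2}\ge\frac{cx(1+x/2)}{1+x}\ge\frac x\beta .$$
So $\mu/(Y+c)$ is stochastically dominated by $1+\beta E$ with $E\sim\mathrm{Exp}(1)$. The expectation is therefore at most $e^t/(1-\beta t)$. Conclude with $-\log(1-\beta t)\le\beta t/(1-\beta)$. ∎

We can now prove the main result.

**Theorem 6.** *For every program in Definition 1 and $Q$-almost every $\tau$, Algorithm 1 returns $W\ge0$ with*
$$\mathbb E[W\mid\tau]=w_{\rm C}(\tau),\qquad\mathbb E[W^2\mid\tau]\le(1+\delta)\,w_{\rm C}(\tau)^2.\tag{7}$$
*Given $\tau$, the expected number of runs of each loop instance is at most*
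$$(4+96\beta)\,\frac{D(\tau)}{\log(1+\delta)}+\frac{44}{\beta^2\sqrt{\log(1+\delta)}}.\tag{8}$$

*Proof.* Condition on $\tau$. Given $Y$, the $R_i$ are independent with means $b_i/a_i$. Unbiasedness follows from Lemma 1.

By (2), $\mu=\mathbb EY$ lies between $(1-\beta)kD/2$ and $(1+\beta)kD/2$. Lemma 4, the inequality $1+x\le e^x$ and the choice of $m$ give
$$\mathbb E[W^2\mid Y]\le w_{\rm C}^2\exp\Big(\frac{2(1+2\beta)D}m\Big)\le w_{\rm C}^2\exp\Big(\frac{(1-\beta)\eta\,\mu}{Y+2/\beta}\Big).$$
Lemma 5 with $t=(1-\beta)\eta$ bounds the mean of the last exponential by $e^\eta=1+\delta$. This proves (7).

Each probe takes $2h+2$ runs, and $2\sqrt m\le\beta m+1/\beta$. The expected number of runs per instance is therefore at most
$$k(2h+2)+(2h+1)+\frac{2(1+\beta)}\beta+2(1+\beta)^2\,\mathbb Em,$$
where
$$\mathbb Em\le1+\frac{8\kappa}{\beta\sqrt\eta}+\frac{2\kappa(1+\beta)D}\eta .$$
The coefficient of $D/\eta$ is $4\kappa(1+\beta)^3$. As a function of $\beta$, the factor $\kappa(1+\beta)^3$ is convex, equals $1$ at $0$, and equals $80/9<9$ at $1/3$. It is thus at most $1+24\beta$.

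For the other five terms, use $\beta\le1/3$, $\kappa\le15/4$, $\eta<1$ and $k\le2/\sqrt\eta$. In order, they are at most $4.5$, $2.2$, $0.9$, $0.4$ and $35.6$ times $h/\sqrt\eta$. These numbers sum to less than $44$. ∎

For every measurable $f$, (7) and Jensen's inequality give
$$\mathbb E[w_{\rm C}^2f(\tau)^2]\le\mathbb E[W^2f(\tau)^2]\le(1+\delta)\,\mathbb E[w_{\rm C}^2f(\tau)^2].$$
So $W$ has finite variance exactly when $w_{\rm C}$ does. The limiting effective sample size, and the asymptotic variance of every self-normalized estimate, are within a factor $1+\delta$ of their ideal values.

The next result bounds $D$ by the information in the proposal. Let $n_{\rm nest}(\tau)$ count the instances that lie inside another loop or whose body can enter a loop.

**Theorem 7.** *We have $\mathbb E_QD\le\mathrm{KL}(Q\|P)+\mathbb E_Qn_{\rm nest}$. In particular, without nesting, $\mathbb E_QD\le\mathrm{KL}(Q\|P)$ regardless of the number of loops.*

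*Proof.* Let $\rho_i=\int\sqrt{\bar p_i\bar q_i}$. Using $(\sqrt x+\sqrt y)^2\le2(x+y)$ and then Jensen's inequality,
$$\Delta_i\le\int(\sqrt{\bar p_i}-\sqrt{\bar q_i})^2=2(1-\rho_i)\le-2\log\rho_i\le\mathrm{KL}(\bar q_i\|\bar p_i).$$
Cut the trace into steps, each being a sample outside all loops or a complete outermost loop. Pad it with empty steps after termination. If a step is an instance not counted by $n_{\rm nest}$, its conditional laws given the earlier steps are $\bar p_i$ under $P$ and $\bar q_i$ under $Q$.

By the chain rule, the expected sum of these $\Delta_i$ over the first $j$ steps is at most the divergence between the laws of those steps. That divergence is at most $\mathrm{KL}(Q\|P)$. Let $j\to\infty$, and bound each remaining $\Delta_i$ by one. ∎

If $Q$ is the posterior, $\mathrm{KL}(Q\|P)$ is the information gained from the data. Appendix A.4 shows that for nested programs no black-box method has a cost per loop controlled by this divergence alone.

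## 4 OPTIMALITY

Some restriction on the competing methods is needed, since a method that reads the source code could compute $a_i$ and $b_i$ by integration.

**Definition 5 (Black-box schemes).** A *black-box scheme* is given the number and nesting of the loop instances on $\tau$, and the density and likelihood values along $\tau$. It may execute iterations of any instance under the prior or the proposal. Each iteration reveals its acceptance bit and the values $p_i(z)$ and $q_i(z)$. The scheme may randomize, adapt, share information between loops and return negative weights. It must stop almost surely.

The scheme is *$\delta$-accurate* if it satisfies (7) on every program. It is a *counting scheme* if its choices and the factor $W/w_0$ depend only on $n$, the acceptance bits and its own randomness.

Algorithm 1 is a $\delta$-accurate black-box scheme. ARS, inverse sampling and Mendo's estimators give counting schemes.

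**Theorem 8.** *Let $n\ge1$, $0\le D<n$, $0<\alpha<1$ and $0<\delta\le1$. There is a program without nesting in which every trace has $n$ instances, discrepancy $D$, and $a_i=b_i=\alpha$, with the following property. For every $\delta$-accurate black-box scheme and almost every trace, the expected total number $B$ of runs satisfies*
$$\frac Bn\ge\max\Big\{\frac{4(1-\alpha)D}\delta,\ \frac1{17\sqrt\delta}\Big\}.$$
*If the scheme is a counting scheme, then $B/n\ge4(1-\alpha)n/\delta$.*

The proof is in Appendix A.3.

Since $\log(1+\delta)\ge\delta\log2$, the bound (8) with $\beta=1/3$ is optimal up to an absolute constant for all these $n$, $D$ and $\delta$. For fixed $D>0$ and $\delta\to0$, taking $1/\beta$ of order $\delta^{-1/6}$ makes (8) equal to $(4+o(1))D/\delta$. As $\alpha$ can be arbitrarily small, the constant $4$ cannot be lowered.

The gap from counting methods appears even on easy inference problems. For $D=1$ and $n\ge2$, the program of Theorem 8 has $\mathbb Ew_{\rm C}=1$ and $\mathbb Ew_{\rm C}^2=(1+4/(n-1))^n\le e^8$. At fixed $\delta$ and $\alpha$, Algorithm 1 makes $O(n)$ runs in total, while every $\delta$-accurate counting scheme makes $\Omega(n^2)$.

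## 5 IMPLEMENTATION

Algorithm 1 needs the same loop annotations as ARS and does not change how proposals are trained. It makes two further demands on the inference engine. First, the engine must evaluate both densities on a record, whichever of them generated it. Second, the budget depends on the whole trace, so the entry states must be saved or recovered by replay. Within steps 1 and 3, the instances can be processed in parallel.

Runs convert directly into time. The source of an iteration is chosen before the iteration starts. By Wald's identity, the expected time spent on prior iterations of an instance equals the expected number of them that are accepted, times the mean duration of one prior run. The same holds for the proposal. The expected time per instance is thus at most (8) times the larger of the two mean durations, with density evaluations included. Inner loops met during a rerun are simply executed and need no corrections of their own.

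## 6 DISCUSSION

Rejection loops need not increase the second moment of importance weights by more than a prescribed factor, whatever their number, depth or acceptance probabilities. The number of reruns per loop needed for this is governed by how much the proposal changes what the loops return.

The results have limits. We have run no experiments, and the additive constant in (8) is large, so counting may be cheaper for programs with few loops. Optimality holds for the tracewise guarantee (7), in the worst case over programs with given $n$ and $D$. A particular program may benefit from unequal budgets. Finally, the total cost can have infinite mean when $n(\tau)$ is heavy-tailed, although its mean is finite on each trace.

## A PROOFS

### A.1 Proof of Lemma 1

A *block* is the computation from a given state to the end of the current iteration, or to the end of the program if no loop is active. The *size* of its trace is the number of retained samples plus the number of retained loop instances.

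We claim that for every block and every $j$, the prior law of the trace, restricted to sizes at most $j$, has density
$$\prod_tp_t(x_t)\Big/\prod_ia_i\tag{9}$$
on the traces consistent with the code. The reference measure is built from the base measures of the successive sample statements. We use induction on $j$, simultaneously for all blocks.

If the block ends before any sample or loop, the claim is trivial. Otherwise its traces have positive size, which settles $j=0$. For $j\ge1$ there are two cases.

If the block first meets a sample statement, that statement contributes $p_t(x_t)$. The rest is a block whose trace has size at most $j-1$, and the induction hypothesis applies.

If the block first meets a loop with acceptance probability $a$, the iterations are i.i.d. by assumption 1. Acceptance depends only on the retained trace of the body. The retained iteration therefore has the law of the body's trace, restricted to acceptance and multiplied by $\sum_{l\ge0}(1-a)^l=1/a$. The traces of the body and of the continuation both have size at most $j-1$, so the hypothesis applies to each. Rejected iterations, however deep, enter only through the number $1-a$.

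This proves the claim. Traces are almost surely finite, so (9) is the density of $P$. The same argument gives the density $\prod_tq_t(x_t)/\prod_ib_i$ for $Q$. Dividing proves the lemma. ∎

### A.2 Proof of Theorem 2

The second moments of the binomial and geometric laws give
$$\mathbb E[w_{\rm ARS}^2\mid\tau]=w_{\rm C}^2\prod_{i=1}^n\Big(1+\frac{1-b_i}{Nb_i}\Big)\Big(1+\frac{1-a_i}M\Big).$$
In both examples the proposal equals the prior, so $w_{\rm C}=\ell$.

(a) Draw $x$ uniformly from $(0,1)$, run one loop with acceptance probability $\sqrt x$, and let $\ell=x^{-1/3}$. The expected number of iterations is $2$, and $\mathbb Ew_{\rm C}^2=3$. However, $\mathbb Ew_{\rm ARS}^2\ge N^{-1}\int_0^1x^{-7/6}dx=\infty$.

(b) Draw $n$ with $\mathbb P(n=j)\propto e^{-\sqrt j}$, run $n$ loops with acceptance probability $1/2$, and let $\ell=1$. Then $w_{\rm C}=1$ and $\mathbb En<\infty$. However, $\mathbb Ew_{\rm ARS}^2\ge\mathbb E(1+1/N)^n=\infty$. ∎

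### A.3 Proof of Theorem 8

We use two perturbations. The first is a small tilt, as in the sequential Cramér–Rao bound (Wolfowitz, 1947). The second adds a rare branch. Micaletto (2026, Theorem 14 and Proposition 9) uses analogous perturbations for bridge sampling with fixed sample sizes. Both are analysed with the following inequality, whose proof follows the method of Nishiyama and Sason (2020).

**Lemma 9.** *Suppose a statistic $R$ has variance at most $v$ under both $\mathbb P_0$ and $\mathbb P_1$, and its two means differ by $d\ne0$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge d^2/(2v+d^2/2)$.*

*Proof.* We may assume $\mathbb P_0\ll\mathbb P_1$. Let $f_0,f_1$ be densities, and put $g_x=xf_0+(1-x)f_1$ and $I(x)=\int(f_0-f_1)^2/g_x$ for $0<x<1$. The variance of $R$ under $g_x$ is at most $v+d^2/4$. Cauchy–Schwarz applied to $\int(R-\mathbb E_{g_x}R)(f_0-f_1)$ gives $I(x)\ge d^2/(v+d^2/4)$. Taylor's formula for $x\mapsto g_x\log(g_x/f_1)-g_x+f_1$ gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\int_0^1(1-x)I(x)\,dx$. ∎

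**The program.** Let $s=\sqrt{D/n}$. For small $t$, the program $\Pi_t$ has $\ell=1$ and $n$ consecutive loops. Each iteration draws $\omega$ and $\omega'$, uniform on $[0,1]$ under both the prior and the proposal. It then draws a sign $\zeta\in\{-1,1\}$ with
$$p(\zeta)=\frac{1+s\zeta}2,\qquad q(\zeta)=\frac{1-s\zeta}2,$$
and accepts if $\omega\le\alpha(1+t\zeta)$. Thus $a_i=\alpha(1+st)$ and $b_i=\alpha(1-st)$. The program in the theorem is $\Pi_0$, for which $\Delta_i=s^2$.

Fix the $n$ signs on the trace. This event has positive probability. It determines $w_0$ and the scheme's input, independently of $t$. The law of the scheme's transcript does not depend on the rest of the trace. By (7), $R=W/w_0$ has mean
$$r(t)=\Big(\frac{1-st}{1+st}\Big)^n$$
and variance at most $\delta r(t)^2$.

Let $B_i$ be the expected number of accepted iterations of instance $i$ under $\Pi_0$. We may assume $B=\sum_iB_i<\infty$. Every iteration is accepted with probability $\alpha$, so the expected number of iterations of instance $i$ is $B_i/\alpha$. By Wald's identity for the log-likelihood ratio, the divergence between two laws of the transcript is the expected sum, under $\Pi_0$, of the divergences of the individual observations.

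**First bound.** Assume $s>0$. The law of an iteration's sign does not depend on $t$. Given the sign, the acceptance bit has divergence
$$\mathrm{KL}\big(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(\alpha(1\pm t))\big)=\frac{\alpha t^2}{2(1-\alpha)}+o(t^2).$$
Also $r(0)-r(t)=2snt+o(t)$. Lemma 9 gives
$$\frac{Bt^2}{2(1-\alpha)}\ge\frac{4s^2n^2t^2}{2\delta}+o(t^2).$$
Letting $t\to0$ yields $B\ge4(1-\alpha)nD/\delta$.

**Second bound.** Fix $i$, and define $\pi$ by $\pi/(1-\pi)=2\alpha\sqrt\delta$. Alter only loop $i$ of $\Pi_0$, and only in iterations with $\omega'<\pi$. In those iterations the sign is $-1$ under the prior and fair under the proposal, and the iteration is accepted exactly when the sign is $1$.

The altered program satisfies Definition 1. It has $a_i=\alpha(1-\pi)$ and $b_i=a_i+\pi/2$, so $b_i/a_i=1+\sqrt\delta$. With positive probability its trace has the fixed signs and avoids the new branch. The scheme then receives the same input as under $\Pi_0$.

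The two means of $R$ differ by $\sqrt\delta$, and both variances are at most $4\delta$. The altered law of an observation of loop $i$ is at least $1-\pi$ times the original law. Each such observation therefore has divergence at most $-\log(1-\pi)\le2\alpha\sqrt\delta$, and the other loops contribute nothing. Lemma 9 gives
$$2B_i\sqrt\delta\ge\frac{\delta}{8\delta+\delta/2}=\frac2{17}.$$
Summing over $i$ gives $B\ge n/(17\sqrt\delta)$.

**Counting schemes.** Under $\Pi_0$ the acceptance bits are i.i.d. $\mathrm{Ber}(\alpha)$ for every $s$. The cost of a counting scheme is therefore independent of $s$. Letting $s\uparrow1$ in the first bound gives $B\ge4(1-\alpha)n^2/\delta$. ∎

Allowing the scheme to see the rejected iterations of the original execution would lower these bounds on $B/n$ by at most one. Given the trace, those iterations can be simulated by one fresh proposal run of each loop.

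### A.4 Nested Loops Can Be Costly When $Q=P$

Take $s=\alpha=1/2$, $\ell=1$ and $n$ consecutive outer loops. An outer iteration draws a sign $\chi$, fair under both the prior and the proposal. It then runs one loop of Appendix A.3 with parameter $t\chi$, and accepts if that loop returns $\zeta=1$.

The retained $\chi$ has probability proportional to $(1+t\chi)/(1+st\chi)$ under $P$, and to $(1+t\chi)/(1-st\chi)$ under $Q$. Given $\chi$, the other retained values have the same law under both. Hence $Q=P$ at $t=0$. On a trace with every $\chi=1$, we have $w_{\rm C}=1-2snt+O(t^2)$.

The law of the transcript depends on $t$ only through the inner acceptance tests, including those made within outer iterations. The argument for the first bound in Appendix A.3, applied to $W$, shows that at $t=0$ a $\delta$-accurate scheme executes at least $n^2/(2\delta)$ accepted inner iterations in expectation.

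Each outer iteration contains exactly one accepted inner iteration, and is itself accepted with probability at least $1/4$. So the scheme makes at least $n^2/(8\delta)$ runs in expectation over the $2n$ instances, although $\mathrm{KL}(Q\|P)=0$.
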